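# Near-Optimal Group and Opportunistic Replacement Scheduling

Claude

*Autonomous unpublished manuscript*

### Abstract.

We study a fleet of $N$ machines whose replacements share a set-up cost. Each machine has its own costs and its own increasing failure rate (IFR) lifetime distribution on $\{1,\ldots,K\}$. The optimal policy solves an average-cost Markov decision process (MDP) with $K^N$ states. We give an efficient polynomial-time approximation scheme for this problem: in $C(\varepsilon)NK\log(2K)$ operations it constructs a policy whose cost is at most $1+\varepsilon$ times that of the best fully adaptive policy. This holds when failures are repaired separately from planned visits, and also in the classical opportunistic model, where every failure forces a visit. In the first model, exact optimization is #P-hard, yet near-optimal visits can be scheduled by monitoring a number of machines that depends only on $\varepsilon$. When the lifetime distributions are unknown, a data-driven version has the same guarantee, up to an additive term that is polynomial in the problem parameters and logarithmic in the horizon.

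**Keywords.** Multi-component maintenance; Opportunistic replacement; Approximation scheme; Data-driven policy.

## 1. Introduction

Sending a crew to a wind farm or opening an engine costs much the same whether one part is changed or fifty. It therefore pays to replace parts together, and the right decision for one part depends on the ages of all the others. The resulting MDP has a state space that grows exponentially with the fleet.

Ganesaraman and Kulkarni (2026) show how to learn the best block replacement interval for identical machines. They also ask what information a replacement decision should use. Their benchmark is the age-vector MDP, which they solve for two machines and describe as intractable for large fleets. They leave selective replacement and heterogeneous fleets to future work. We show that the benchmark can be approached to any fixed accuracy in nearly linear time, with both extensions included.

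**Computation.** We construct a $(1+\varepsilon)$-optimal policy for every IFR fleet, with or without opportunistic replacement (Theorem 3.1). No relation is assumed between the costs or time scales of different machines.

**Information.** When failures do not force visits, the visit schedule needs the failure records of only boundedly many machines (Theorem 3.2). For a large fleet of identical machines it needs none.

**Learning.** A polynomial-time policy that does not know the lifetime distributions competes with the fully adaptive optimum (Theorem 4.1).

Section 2 reviews earlier work. Section 3 gives the model, the main results and two tools. Section 4 develops the algorithms, and Section 5 concludes. The longer proofs and a pseudocode are in the appendices.

## 2. Literature Review

**Classical replacement.** Age and block replacement are treated by Barlow and Proschan (1965). Berg and Epstein (1976) introduced modified block replacement, in which only old units are replaced at periodic visits. Archibald and Dekker (1996) extended it to several components. We use this rule for some of the machines.

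**MDP formulations and structural results.** Opportunistic replacement goes back to Radner and Jorgenson (1963). Haurie and L'Ecuyer (1982) and Özekici (1988) showed that optimal multi-component policies can have a counterintuitive structure. Dekker, Wildeman and van der Duyn Schouten (1997) survey the area. Large instances are handled by heuristics, such as those of Wildeman, Dekker and Smit (1997) and Zhu, Xiang and Zeng (2019).

**Approximation algorithms.** Levi et al. (2014) give constant-factor algorithms for maintenance with deterministic cycle limits. Nonner and Sviridenko (2013) give an approximation scheme for deterministic joint replenishment with stationary demand. To our knowledge, no approximation scheme was known for either of our models with random lifetimes.

**Techniques.** We borrow several general ideas:

- shifting, from Hochbaum and Maass (1985);
- guessing the optimum and separating large items from small ones, from Hochbaum and Shmoys (1987);
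- hazard coupling, as in Whitt (1981);
- mean-field approximation of MDPs, as in Gast, Gaujal and Le Boudec (2012). Tu, Adulyasak and Delage (2026) aggregate identical machines exactly, by counts.

Mean-field arguments normally require a bounded horizon and bounded costs per component. Our problem has neither, and Sections 4.1–4.3 are devoted to obtaining both.

## 3. Model Specification

### 3.1. Model Description

Machine $i\in[N]$ holds one unit at a time. Its units have lifetimes distributed as $L_i\in\{1,\ldots,K\}$, with cdf $F_i$, survival function $S_i=1-F_i$ and mean $\mu_i$. All lifetimes are independent. The hazard $h_i(x)=\mathbb P(L_i=x\mid L_i\ge x)$, set to $1$ beyond the support, is non-decreasing.

A unit of age $x$ fails in the next period with probability $h_i(x+1)$. It is then replaced at the end of that period at cost $f_i>0$. At each integer time, having seen the failures, the operator may make a *visit* at cost $c_b>0$. At a visit any set of machines can be replaced instantaneously, machine $i$ at cost $p_i\in[0,f_i]$. There are two models.

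- **Model P (planned visits).** Failures are repaired without a visit.
- **Model O (opportunistic).** Any failure forces a visit at that time. Simultaneous failures share the visit.

The cost model of Ganesaraman and Kulkarni is Model P with identical machines and $p_i=0$.

Let $g(\pi)$ be the limit superior of the expected cost per period of a policy $\pi$, starting with new units. Let $g^*$ be its infimum over all randomized history-dependent policies. A policy is *cyclic* if it runs iid cycles of bounded length, each starting with a visit that replaces every machine. Put
$$c_{\max}=c_b+\sum_i(p_i+f_i),\qquad c_{\min}=\min\{c_b,\max_i f_i\},\qquad \kappa=c_{\max}/c_{\min}.$$
Every machine is renewed at least once in any $K$ periods, so $g^*\ge c_{\min}/K$.

### 3.2. Main Results

We write $C$ for absolute constants and $C(\varepsilon)$ for computable functions of $\varepsilon$ alone. Running times count real arithmetic operations, including exponentials and logarithms.

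**Theorem 3.1** (*Approximation scheme*). Let $0<\varepsilon\le1/2$. In both models, an algorithm using $C(\varepsilon)NK\log(2K)$ operations constructs a randomized cyclic policy $\pi$ with
$$g(\pi)\le(1+\varepsilon)g^*.$$
Its cycles last at most $C(\varepsilon)\kappa K$ periods, and its work per period obeys the same bound as its construction.

**Theorem 3.2** (*Bounded monitoring*). Consider Model P with $\nu$ distinct kinds of machine.

(a) The visit times of $\pi$ are determined by independent coin flips and the failure records of a fixed set of at most $\min\{2^{\varepsilon^{-C}},\,\nu\varepsilon^{-C}\}$ machines.

(b) If the machines are identical and $N\ge\varepsilon^{-C}$, the visits follow a fixed periodic calendar.

(c) If in addition $p_i=0$, then $\inf_{k\ge1}c(k)\le(1+\varepsilon)g^*$. Here $c(k)=(c_b+f_1NM(k))/k$ is the block replacement cost and $M$ is the renewal function.

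Both theorems are proved in Section 4.5.

**Remark 3.1.** In the age-vector MDP of Ganesaraman and Kulkarni, a block replacement occupies a period in which nothing fails, whereas $c(k)$ treats it as instantaneous. We treat it as instantaneous throughout. The extra period explains nearly all of the gap between the values in their Sections 5.1 and 5.2: $\frac34(0.4282)\approx0.321$ against $0.3195$, and $\frac23(0.7390)\approx0.493$ against $0.4886$.

**Theorem 3.3** (*Hardness*). Computing $g^*$ exactly in Model P is #P-hard, even when $K=3$ and all $p_i=0$.

The proof is in Appendix E.

### 3.3. Single-Machine Bounds and Shadowing

The *rate* of a cost or count is its almost sure long-run average. All increments below are bounded. By the martingale strong law, we may therefore replace them by their conditional expectations when computing rates. By Fatou's lemma, an upper bound on a cost rate also bounds $g(\pi)$. The *optimal fleet* means an optimal stationary policy started in a recurrent class whose cost rate is at most $g^*$.

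For $1\le a\le K$ define the age replacement costs
$$m_i(a)=\mathbb E\min(L_i,a),\qquad g_i(a)=\frac{p_iS_i(a)+f_iF_i(a)}{m_i(a)},\qquad g_i=\min_a g_i(a).$$
Let $f_i^+=f_i$ in Model P and $f_i^+=f_i+c_b$ in Model O. Define $g_i^+$ like $g_i$ with $f_i^+$ in place of $f_i$, and let $a_i$ attain $g_i^+$. The *scale* of machine $i$ is $\ell_i=p_i/g_i^+$, with $\ell_i=0$ if $p_i=0$.

The *planned age* of a unit is the age at which it would be replaced if it never failed. It is independent of that unit's lifetime.

**Proposition 3.1.**

(a) Under any policy, the failure and replacement costs of machine $i$ have rate at least $g_i$, and its renewals have rate at least $1/\mu_i$.

(b) Suppose all its planned ages lie in $[(1-\varepsilon)a,a]$. Then its expected cost over $t$ periods from new, including one additional replacement, is at most $g_i(a)(t+2K)/(1-\varepsilon)$.

(c) We have $\ell_i\le a_i\le K$, and $f_i^+h_i(x)\le2g_i^+$ for $1\le x\le\ell_i/2$.

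*Proof.* (a) Given its planned age, a unit has expected cost at least $g_i$ times its expected service time. That service time is at most $\mu_i$.

(b) Each unit has expected cost at most $g_i(a)m_i(a)$. By concavity of $m_i$, its expected service time is at least $(1-\varepsilon)m_i(a)$. The units installed before time $t$ serve at most $t+K$ periods in total, and $p_i\le Kg_i(a)$.

(c) Put $m=m_i(a_i)\le a_i$. Since $g_i^+\ge p_i/m$, we have $\ell_i\le m$. For $x\le m/2$,
$$F_i(a_i)=\sum_{y\le a_i}S_i(y-1)h_i(y)\ge h_i(x)(m-x)\ge h_i(x)m/2.$$
Now use $g_i^+\ge f_i^+F_i(a_i)/m$. ∎

We compare policies by letting a controlled *follower* shadow a simulated *leader*. The follower starts new, and the two proceed in steps, possibly of different durations. In each step, one failure event of follower machine $i$ and one of leader machine $i$ are generated from a common uniform variable. Thus the less likely event implies the more likely one. The operator implements this by observing the follower and then sampling the uniform variable from its conditional law.

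At the end of a step, the follower visits if the leader visited during the step, and repeats the leader's preventive replacements. In Model O it also replaces the machines that failed only in the leader. It may make extra visits and replacements. In Model O, follower failures will occur only at the ends of steps.

Call a follower failure *matched* if the same leader machine has failed after the step containing the follower's previous renewal, and no later than the current step.

**Proposition 3.2** (*Shadowing*).

(a) The follower's cost is at most the leader's cost plus the cost of extra actions, of unmatched failures, and of visits forced by unmatched failures in steps without a leader visit.

(b) Suppose $j$ full steps have passed since the step of a follower machine's last renewal. Then either the leader's unit has been in place throughout those $j$ steps or, in Model P only, the follower's next failure will be matched.

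*Proof.* Distinct matched failures refer to disjoint sets of steps, so distinct leader failures pay for them. In Model O a leader failure renews the follower in the same step. It therefore pays either for one matched failure or for one replacement costing $p_i\le f_i$, and it comes with a visit. This proves (a). Part (b) holds because the only leader renewals that are not copied are failures in Model P. ∎

In particular, if both fleets have the same hazards and advance one period per step, then IFR implies that every failure is matched.

## 4. Approximation and Data-Driven Algorithms

We take $1/\varepsilon$ to be a large integer and prove the factor $1+O(\varepsilon)$. Rescaling $\varepsilon$ then gives the theorems.

Two extreme cases follow from Proposition 3.1.

- If $c_b\le\varepsilon g^*$, visit in every period and use optimal age replacement. This costs $c_b+\sum_i g_i\le(1+\varepsilon)g^*$.
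- If $c_b\ge Kg^*/\varepsilon$, which is possible only in Model P, run every machine to failure. The optimal visit rate is at most $g^*/c_b\le\varepsilon/K$, so machine $i$ fails at rate at least $(1-\varepsilon)/\mu_i$ even in the optimal fleet.

Restarting either policy every $\lceil\kappa K/\varepsilon\rceil$ periods makes it cyclic and loses a factor $1+O(\varepsilon)$.

For the remaining case we try every target $G=2^kc_b$, $k\in\mathbb Z$, in $[\varepsilon c_b/K,\,2c_b/\varepsilon]$. Each trial is either abandoned or returns a policy with a valid upper bound on its cost. We keep the policy with the smallest bound, including the two above. It suffices to show that a trial with $g^*\le G\le2g^*$ returns a bound of $g^*+O(\varepsilon)G$.

### 4.1. Coarsening Time

If $c_b\le\varepsilon^{-4}G$, skip this subsection. Otherwise let $\delta$ be the largest multiple of $1/\varepsilon$ not exceeding $\varepsilon^3c_b/G$.

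In Model P, first set aside the machines with $\mu_i<\delta/\varepsilon^2$ and run them to failure. If $g^*\le G$, the optimal visit rate is below $\varepsilon/\mu_i$ for each of them. As above, their costs grow by a factor of at most $1/(1-\varepsilon)$. The remaining fleet can follow the optimal policy by simulating them.

The *coarse fleet* has lifetimes $\lceil L_i/\delta\rceil$, which are again IFR, and the same costs.

**Proposition 4.1.**

(a) If $g^*\le G$, the optimal cost of the coarse fleet is at most $\delta(g^*+O(\varepsilon)G)$.

(b) A cyclic coarse policy of cost at most $\delta u$, with $u\le3G$, yields a cyclic policy of cost at most $(1+3\varepsilon)u$ for the original fleet.

The proof is in Appendix A.

Until Section 4.5 we work with the coarse fleet, keep the same notation for its data, and rename $\delta G$ as $G$. Whether or not we coarsened, we now have
$$\varepsilon G/2\le c_b\le\varepsilon^{-4}G,\tag{1}$$
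and for the correct target $g^*\le2G$.

### 4.2. Separating Time Scales

Call a period *quiet* if the sum of the leader's hazards is at most $1/\varepsilon$. In Model O, any other period forces a visit with probability at least $1-e^{-1/\varepsilon}\ge1-\varepsilon^5$.

**Proposition 4.2.** If $g^*\le2G$, then either $c_b+\sum_i g_i\le g^*+2\varepsilon G$, or
$$\sum_i g_i^+\le3\varepsilon^{-5}G.\tag{2}$$

*Proof.* In Model P, (2) follows from $\sum_i g_i\le g^*$. In Model O, let the optimal fleet lead. If quiet periods have rate below $\varepsilon^5$, then visits have rate at least $1-2\varepsilon^5$. Proposition 3.1(a) and (1) give the first alternative.

Otherwise, let each follower period correspond to one quiet leader period and the non-quiet periods after it. The follower is never older than the leader. So all its failures are matched, its cost rate is at most $2\varepsilon^{-5}G$, and its total failure rate is at most $1/\varepsilon$. Proposition 3.1(a), applied with the costs $f_i^+$, gives $\sum_i g_i^+\le2\varepsilon^{-5}G+c_b/\varepsilon$, and (2) follows from (1). ∎

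Under the first alternative, visiting in every period is near-optimal. We include that policy as a candidate, restarted every $K/\varepsilon$ periods, and assume (2) in the analysis.

Put $D=\varepsilon^{-11}$. For an offset $s\in[D]$, let
$$T_b=D^{5(s+bD)},\qquad b=0,1,\ldots,B,$$
where $B$ is the least index with $T_B\ge DK$. *Band* $0$ consists of the machines with $\ell_i\le T_0/D$. In Model O, band $b\ge1$ consists of those with $D^4T_{b-1}\le\ell_i\le T_b/D$; we call these machines *slow*. All other machines are *exceptional*.

In Model P we take $s=1$, and there are no slow machines. In Model O a machine is exceptional for at most one offset. We can therefore choose $s$ so that the exceptional machines carry at most a fraction $1/D$ of $\sum_i g_i^+$.

Exceptional machines are served by routine visits every $\varepsilon^{-5}$ periods, which cost at most $\varepsilon G$ per period. A unit is replaced at the last routine visit at which its age is at most $a_i$. Since $a_i\ge\ell_i>D^4$, Proposition 3.1(b) applies. Over a cycle of $T_B$ periods, such a machine costs at most $(1+O(\varepsilon))g_i^+$ per period, including any visits it forces.

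The other machines form the *layered model*. Band $0$ behaves as before. A visit is made at every multiple of $T_0$, and all of band $b$ is replaced at every multiple of $T_b$.

For band $b\ge1$, divide time into blocks of $\tau=T_{b-1}$ periods. Each machine has a *counter* $j$. During a block it fails independently in each period with probability
$$\lambda_i(j)=h_i((j+2)\tau).$$
Each failure costs $f_i$ and forces a visit. At the end of the block the counter becomes $0$ if there was a failure, and $j+1$ otherwise. Preventive replacement is allowed only between blocks, and sets the counter to $0$.

Before each block of band $b$, the operator also decides whether the crew *stays*, which means a visit in every period of the block. Machine $i$ must be replaced before the block if

1. $f_i\tau\lambda_i(j)>p_i$, or
2. the crew does not stay and $c_b\tau\lambda_i(j)>Dp_i$.

Since $\ell_i\ge D^4\tau$, Proposition 3.1(c) gives
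$$f_i^+\tau\lambda_i(j)\le2p_i/D^4\qquad(j\le D^2).\tag{3}$$
So neither rule applies when $j\le D^2$.

**Proposition 4.3.**

(a) Every layered policy can be executed by the actual machines at no greater cost.

(b) If $g^*\le2G$ and (2) holds, the optimal layered cost is at most
$$g^*-\sum_{i\text{ exceptional}}g_i+O(\varepsilon)G.$$

The proof is in Appendix B.

In the layered model, slower bands affect faster ones through a single number. Suppose outside events force visits independently with probability $\rho$ per period. Let $\Gamma_b(\rho)$ be the resulting optimal cost per period of bands $0,\ldots,b$ over a cycle of length $T_b$.

During one block of band $b$, the lower bands complete exactly one cycle. They see independent forced visits with probability
$$\rho'=1\ \text{ if the crew stays},\qquad \rho'=1-(1-\rho)\prod_{i\in\text{band }b}(1-\lambda_i(j_i))\ \text{ otherwise}.$$
Their actions do not affect band $b$, and the cause of a forced visit tells them nothing about later ones. Hence $T_b\Gamma_b(\rho)$ is exactly the value of a problem for band $b$ alone, with $D^{5D}$ stages and stage cost
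$$\text{replacement costs}+\sum_i f_i\tau\lambda_i(j_i)+\tau\,\Gamma_{b-1}(\rho').\tag{4}$$
The optimal layered cost is $\Gamma_B(0)$.

A policy designed for $\rho_1$ can be run under $\rho_2$ by ignoring or simulating forced visits. This adds at most $c_b|\rho_1-\rho_2|$ per period, so each $\Gamma_b$ is $c_b$-Lipschitz. Simulating the slow machines shows that $\Gamma_0(0)\le\Gamma_B(0)$.

### 4.3. Promised Visits

In band $0$, a machine that normally costs very little may become enormously expensive if a visit comes one period late. It therefore cannot be averaged with other machines. We remove this difficulty by making the operator promise the next visit.

Let $n=T_0$ and $Q=2\varepsilon^{-4}Gn$. Under the hypotheses of Proposition 4.3(b),
$$n\Gamma_0(\rho)\le n(3G+c_b)\le Q.$$
Every cycle costs at least $c_b+\sum_i(p_i+f_ih_i(1))$ in expectation, where sums are now over band $0$. We abandon the target if this quantity exceeds $Q$. Define
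$$e_i(x,r)=f_ih_i(x+r)+c_bh_i(x+r-1)\,\mathbf 1\{\text{Model O},\ r\ge2\}.$$
Put $\beta=\varepsilon^5/n^2$, and let $\bar r\ge1$ be the largest $r\le n$ with $\sum_ie_i(0,r)\le3Q/\beta$. Define the weights
$$w_i=p_i+e_i(0,\bar r),\qquad W_i=\frac{nw_i}{\varepsilon^5\beta}.$$
Then $\sum_iW_i/G$ is bounded by a polynomial in $n$ and $1/\varepsilon$.

Call a policy *tame* if at each visit, at a time $t$, it names a *promise* $1\le r\le\min(\bar r,n-t)$ such that:

- the next visit comes within $r$ periods;
- every machine, at its age $x$ after the replacements, satisfies $e_i(x,r)\le W_i$.

**Proposition 4.4.** If $n\Gamma_0(\rho)\le Q$, some tame policy has expected cycle cost at most $n\Gamma_0(\rho)+10\varepsilon Gn$.

The proof is in Appendix C.

A machine with $W_i=0$ can be replaced for free at every visit, and then never fails. We ignore such machines.

### 4.4. Aggregating Small Machines

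The tame problem and problem (4) have a common form, which we call a *cycle problem*. It has $n$ stages, where $n=D^{5D}$ for a slow band. At each replacement opportunity the operator selects one of at most $n$ options: a promise, or whether the crew stays. Machine $i$ must then be replaced if its age or counter $x$ exceeds a deadline that depends on $i$ and the option. Each machine has the following data.

| | Weight | Stage cost | Load | Renewal probability |
|---|---|---|---|---|
| Band $0$ | $W_i$ | $f_ih_i(x+1)$ | $c_bh_i(x+1)$ | $h_i(x+1)$ |
| Band $b\ge1$ | $W_i=2Dp_i$ | $f_i\tau\lambda_i(x)$ | $-c_b\tau\log(1-\lambda_i(x))$ | $1-(1-\lambda_i(x))^\tau$ |

The replacement cost and the stage cost are at most $W_i$. The load matters in only two situations, and in both it is at most $W_i$.

- In band $0$ of Model O, it governs the chance of a forced visit before the promised one. The bound is part of tameness.
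- In a slow band whose crew does not stay, $\rho'=1-(1-\rho)\exp(-\text{total load}/(c_b\tau))$. Rule 1 gives $\lambda_i\le1/\tau\le1/2$, and rule 2 then gives the bound.

We may therefore cap all stage costs and loads at $W_i$. We allow $\Gamma_{b-1}$ in (4) to be any $c_b$-Lipschitz function. The last term of (4) is then $1$-Lipschitz in the total load. Write $W=\sum_iW_i$.

**Proposition 4.5.** Given a cycle problem and $\theta\in(0,1]$, one can compute a policy and a number $u$ with
$$\text{cost of the policy}\le u\le\text{optimal cost}+\theta W.$$
This takes $C'N$ operations and $C'$ evaluations of $\Gamma_{b-1}$. Here $C'$ depends only on $n$, $\theta$ and, for band $0$, an upper bound on $W/c_b$.

In Model P the visits depend only on the failures of machines with $W_i>\eta^2W/R$. Here $1/\eta$ is polynomial in $n/\theta$, and $R\le\min\{\nu(n+1),(n/\eta)^{O(n)}\}$.

The proof is in Appendix D.

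### 4.5. Error and Computational Complexity Analysis

*Proof of Theorem 3.1.* Fix a grid in $[0,1]$ of mesh $\varepsilon^5/(B+1)$. For $b=0,\ldots,B$ in turn, apply Proposition 4.5 at every grid point $\rho_1$, using $\widehat\Gamma_{b-1}$ in (4). Take $\theta=\min\{1,\varepsilon Gn/W\}$ for band $0$ and $\theta=1/D$ for the other bands. With $u_b(\rho_1)$ the returned number, set
$$\widehat\Gamma_b(\rho)=\min_{\rho_1}\{u_b(\rho_1)/T_b+c_b|\rho-\rho_1|\}.$$
This function is $c_b$-Lipschitz. By induction, for every $\rho$ we have an explicit policy of cost at most $\widehat\Gamma_b(\rho)$: in each block it computes $\rho'$ and runs the corresponding policy for the lower bands. This holds for every target. In Model P we need only band $0$ at $\rho=0$, and we repeat its cycle.

For the correct target, the errors add across bands:

- Band $0$ contributes $11\varepsilon G$ per period, by Propositions 4.4 and 4.5.
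- Band $b\ge1$ contributes $2\sum_i p_i/T_b\le2\sum_i g_i^+/D$, with sums over the band. By (2), these contributions total $O(\varepsilon)G$.
- The grids contribute at most $2\varepsilon^5c_b\le2\varepsilon G$ in total.

Thus $\widehat\Gamma_B(0)\le\Gamma_B(0)+O(\varepsilon)G$. After adding the exceptional machines, Proposition 4.3 gives a cyclic policy with a cost bound of $g^*+O(\varepsilon)G$. We abandon any target whose bound exceeds $3G$.

Proposition 4.1 transfers the policy to the original fleet. The machines set aside in Section 4.1 are replaced at the start of each cycle. In Model P a cycle lasts at least $(1-\varepsilon)K/\varepsilon$ original periods, so Proposition 3.1(b) shows that this loses a factor $1+O(\varepsilon)$. Since $\delta\le K$, the cycles last at most $C(\varepsilon)K$ periods.

There are $O(\log(K/\varepsilon))$ targets. Each needs $O(NK)$ operations for single-machine quantities and $C(\varepsilon)\log^2(2K)$ calls to Proposition 4.5. In every call, $C'\le C(\varepsilon)$, and an evaluation of $\widehat\Gamma_{b-1}$ costs $C(\varepsilon)\log(2K)$. This gives the stated running time. Executing the policy requires only updates of ages and counters, coin flips and table look-ups. ∎

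*Proof of Theorem 3.2.* In Model P, $n=D^5$ and $1/\theta$ are polynomial in $1/\varepsilon$. Routine visits follow a fixed calendar, as do the visits of the simple candidate policies. All other visits depend on at most $R/\eta^2$ machines. The transfer in Proposition 4.1(b) uses steps of fixed length and couples each machine only to its own copy. This proves (a).

For identical machines $W_i=W/N$, so none is monitored once $N\ge R/\eta^2$. This proves (b).

By shadowing, a machine of any age has at least $M(k)$ expected failures in $k$ periods without a visit. So each interval of length $k$ in a fixed calendar costs at least $kc(k)$, which proves (c). ∎

### 4.6. Unknown Lifetime Distributions

Suppose the costs, $K$ and a horizon $T$ are known, but the IFR distributions are not. Run all machines to failure for an initial phase. Estimate each hazard by the running maximum of its Kaplan–Meier estimate. Then use the policy of Theorem 3.1 for the estimated fleet.

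**Theorem 4.1.** In both models, with a suitable initial phase, the expected cost of this policy over $T$ periods is at most
$$(1+\varepsilon)g^*T+C(\varepsilon)\,c_{\max}\,\kappa^6N^2K^9\log(2NT).$$

The proof is in Appendix F.

## 5. Conclusion

For IFR fleets, the exponential state space of group and opportunistic replacement does not prevent efficient near-optimal control or learning. Without opportunistic visits, boundedly many machines carry nearly all the information needed to schedule the crew.

The result settles approximability, but the algorithm is not practical as it stands. Our bound on $C(\varepsilon)$ is triply exponential in a power of $1/\varepsilon$, and we report no numerical experiments. Theorem 3.3 does not exclude a running time polynomial in $1/\varepsilon$. That question remains open, as do the cases of non-monotone hazards and observed degradation.

## Appendix 1: Proofs of Theorems and Propositions

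### A. Proof of Proposition 4.1

(a) Let the optimal fleet lead, and divide its time into blocks of $\delta$ periods. Condition on the history at the start of a block. Say that unit $i$ is *due* if it would fail in the block when left alone, and let $\alpha_i$ be the probability of this. Let $v$ be the probability of a visit in the block. We claim that
$$\mathbb P(\text{unit }i\text{ is due but is replaced before failing})\le2\alpha_iv.\tag{5}$$
This is clear if $\alpha_i\ge1/2$. Otherwise, let $A$ be the event that the unit's planned age is reached in the block. It is independent of being due. So the left side of (5) is at most $\alpha_i\mathbb P(A)$, while $v\ge(1-\alpha_i)\mathbb P(A)$.

Call the block *hot* if $\sum_if_i\alpha_i>\varepsilon c_b$, and *cold* otherwise. A hot block has expected cost at least $\varepsilon c_b/2$. Indeed, either $v\ge1/4$, or by (5) its expected failure cost is at least $\frac12\sum_if_i\alpha_i$. The leader pays at most $\delta G$ per block on average, so the fraction of hot blocks is at most $2\delta G/(\varepsilon c_b)\le2\varepsilon^2$.

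Let the coarse fleet follow. A step consists of one follower period and, for the leader, one cold block together with the hot blocks after it. Couple the follower's failure with the event that the leader's unit is due in the cold block.

Consider a follower unit of age $j$. By Proposition 3.2(b), either its failure is matched or the leader's unit has age at least $j\delta$. In the second case, IFR shows that a follower failure implies that the leader's unit is due. An unmatched failure therefore implies the event in (5), which includes a leader visit.

So unmatched failures force no additional visits, and they cost at most $2\varepsilon c_bv$ in expectation in a cold block. Their cost rate is at most $2\varepsilon$ times the leader's. The follower's cost per period is thus at most $(1+2\varepsilon)\delta g^*/(1-2\varepsilon^2)$.

(b) Now the coarse fleet leads, one period per step.

*Model P.* A step lasts $(1-\varepsilon)\delta$ follower periods. Couple each machine's first failure in the step with the leader's failure. Suppose $j$ full steps have passed since the step of the follower's last renewal, and that the leader's unit was in place throughout.

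If that renewal was preventive, the follower's age is at most $j\delta$. If it was a failure, the age is at most $(j+1)(1-\varepsilon)\delta$, which is at most $j\delta$ when $j\ge1/\varepsilon-1$. In these cases a follower failure implies a leader failure.

Every unmatched failure, including a repeated failure within a step, therefore comes from a unit that was installed at a failure and has lifetime at most $\delta/\varepsilon$. IFR gives $S_i(kx)\le S_i(x)^k$, and hence $F_i(x)\le x/\mu_i$. Thus $F_i(\delta/\varepsilon)\le\varepsilon$. In expectation, at most a fraction $\varepsilon$ of each machine's failures are unmatched. The follower's cost per period is at most $u/(1-\varepsilon)^2$.

*Model O.* A step lasts $\delta$ follower periods, or until the first failure in the fleet if that comes earlier. We maintain that a follower age $x$ is at most $j\delta$, where $j$ is the leader's age.

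Draw independent uniforms $U_{i,1},\ldots,U_{i,\delta}$. Follower machine $i$ fails in period $k$ of the step if $U_{i,k}\le h_i(x+k)$. The leader's machine fails if $U_{i,k}\le h_i(j\delta+k)$ for some $k\le\delta$. Every follower failure is then matched, and the age inequality persists.

A step ends early only when the leader visits, which happens in a fraction at most $\delta u/c_b\le3\varepsilon^3$ of the steps. The cost per period is at most $u/(1-3\varepsilon^3)$. ∎

### B. Proof of Proposition 4.3

(a) Simulate the layered machines. Whenever a simulated slow machine fails or is replaced, make sure that the actual machine is renewed at that visit. An actual machine with counter $j$ then has age at most $(j+1)\tau$ at the start of a block, so its hazard during the block is at most $\lambda_i(j)$. Its failures can thus be coupled to be a subset of the simulated ones. Every other simulated failure is a replacement costing $p_i\le f_i$.

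(b) In Steps 1–3 we ignore rule 2 and never let the crew stay.

*Step 1: the coupling.* Let the optimal fleet lead and the layered model follow. Each step has one coupled period. In every $(1/\varepsilon)$-th step, the leader then runs for a second period. Exceptional machines exist only in the leader. By Proposition 3.1(a), the leader's other costs have rate at most
$$(1+\varepsilon)\Big(g^*-\sum_{i\text{ exceptional}}g_i\Big)$$
per step.

Band $0$ shadows the leader, and all its failures are matched. If a slow machine is renewed in the leader during a block, the follower replaces it at the end of the block, unless its counter returns to $0$ anyway. The leader's renewal pays for this. Call a slow follower failure *spurious* if the same leader machine does not fail in the coupled period. Leader failures pay for all the other follower failures.

The compulsory actions at multiples of the $T_b$ cost at most $c_b/T_0+\sum_ig_i^+/D=O(\varepsilon)G$ per period. It remains to bound spurious failures, the visits they force, and replacements under rule 1. In Model P there are none, and the proof is complete.

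*Step 2: failure and replacement costs.* A *life* of a slow machine is a maximal run of blocks with counters $0,1,2,\ldots$. Each life ends with a failure or replacement, so it costs the follower at least $p_i$.

By (3), the blocks with $j\le D^2$ contribute a conditional expected failure cost of at most $4p_i/D^2$ per life, including forced visits. This is a fraction at most $4/D^2$ of the follower's own cost.

Suppose the counter reaches $j>D^2$ with no leader renewal. After the first $j-D$ blocks of the life, the leader's unit had age at least $(1+\varepsilon)(j-D)\tau\ge(j+2)\tau$. Therefore
$$\text{the leader's hazard was at least }\lambda_i(j)\text{ throughout the last }D\text{ blocks},\tag{6}$$
and it remains so until the leader's unit is renewed. With such a counter, spurious failures can occur only after that renewal, and hence only in the last block of the life.

Their conditional probabilities sum to at most $\tau\lambda_i(j)$. A replacement under rule 1 costs $p_i<f_i\tau\lambda_i(j)$. By (6), $\tau\lambda_i(j)$ is at most $1/D$ times the hazard accumulated by the leader's machine during the life. The rate of accumulated hazard equals the failure rate. So the costs $f_i$ of these failures, and the replacements under rule 1, have total rate $O(G/D)$.

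*Step 3: forced visits.* We must still bound the visits forced by spurious failures with $j>D^2$. This needs a separate argument, because many leader failures may share one visit.

Consider only coupled periods. Call a quiet period $t$ *isolated* if, for some $m\le t$, fewer than $\varepsilon^5m$ of the $m$ periods ending at $t$ are quiet. On any initial time interval, take the last isolated period, remove its window, and repeat on the earlier periods. This is the usual covering argument for the maximal inequality. The windows are disjoint and contain all isolated periods, so these periods have rate at most $\varepsilon^5$.

Non-quiet periods without a leader visit also have rate at most $\varepsilon^5$. By (1), additional visits in periods of these two kinds cost at most $2\varepsilon G$ per period.

Now suppose the last block of a life has counter $j>D^2$ and contains a quiet period that is not isolated. Among the $D\tau$ periods ending there, at least $\varepsilon^5D\tau$ are quiet. At least $(\varepsilon^5D-1)\tau\ge\varepsilon^5D\tau/2$ of these precede the block. By (6),
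$$\tau\lambda_i(j)\le\frac{2}{\varepsilon^5D}\sum_{\text{quiet periods of the life}}(\text{leader's hazard of machine }i).$$
Sum over lives and machines. The total hazard in a quiet period is at most $1/\varepsilon$. So the spurious failures in question occur in quiet, non-isolated periods at rate at most $2/(\varepsilon^6D)=2\varepsilon^5$. Their visits cost at most $2\varepsilon G$ per period.

*Step 4: rule 2.* Take the layered policy just constructed as a new leader. Let a second layered fleet copy its visits and counter resets, with failures coupled and band $0$ identical. The follower's counters are never larger, so its failures are a subset of the leader's and rule 1 is preserved.

The crew stays for a block of band $b$ exactly when the leader's hazards in bands $b,\ldots,B$ sum to more than $1/\varepsilon$. In each period of such a block, the leader visits anyway with probability at least $1-\varepsilon^5$. Staying therefore adds at most $\varepsilon G$ per period.

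In other blocks the follower makes the replacements required by rule 2. Each costs less than $c_b\tau/D$ times the leader's hazard for that machine; spread this charge evenly over the block. In any period, the bands whose crew does not stay are those above some index, and their total leader hazard is at most $1/\varepsilon$. The charge per period is at most $c_b/(\varepsilon D)\le\varepsilon G$. ∎

### C. Proof of Proposition 4.4

Let $\pi$ be an optimal policy for the cycle, counting time $n$ as a visit. A *gap* is the time between consecutive visits. Under $\pi$, define
$$Y_i=f_i\big(\text{number of failures of }i+\text{sum of its hazards}\big).$$
In Model O, add to $Y_i$ the sum of its hazards over periods in which no machine fails, multiplied by $c_b$. If the hazards in a period sum to $\Lambda$, no machine fails with probability at most $e^{-\Lambda}$, and $\Lambda e^{-\Lambda}\le1$. Hence
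$$\sum_i\mathbb EY_i\le2Q+nc_b\le3Q.$$

If machine $i$ has age $x$ after a visit and the next gap is at least $r$, then
$$Y_i\ge e_i(x,r).\tag{7}$$
In Model P this holds because the machine either fails or faces the hazard $h_i(x+r)$. In Model O no machine fails in the first $r-1$ periods, so both terms of $e_i(x,r)$ appear in $Y_i$.

By (7), monotonicity of the hazards and the choice of $\bar r$, a gap longer than $\bar r$ implies $\sum_iY_i>3Q/\beta$. This has probability at most $\beta$.

At each visit, let $r'$ be the largest integer such that the next gap is at least $r'$ with conditional probability at least $\beta$. Promise $r=\min(r',\bar r)$. Then $\pi$ breaks some promise with probability at most $(n+1)\beta$.

If a promise is about to be broken, visit instead. From then on, replace everything in every period and promise $1$. This costs at most $Q$ per period, so the expected additional cost is at most $(n+1)\beta nQ\le2\varepsilon^5Q$.

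Call machine $i$ *exposed* at a visit if $\pi$ leaves it with $e_i(x,r)>W_i$. At its first exposure, (7) shows that $Y_i>W_i$ with conditional probability at least $\beta$. For $W_i>0$, Markov's inequality gives
$$\mathbb P(i\text{ is ever exposed})\le\frac{\mathbb EY_i}{\beta W_i}.$$

From that visit on, replace the machine at every visit, and let $\pi$ continue with a simulated copy. In Model O the actual unit is never older than the copy, so we can couple their failures and it forces no additional visit. In both models the actual machine has conditional expected cost at most $w_i$ per period. The expected additional cost is at most
$$nw_i\,\frac{\mathbb EY_i}{\beta W_i}=\varepsilon^5\,\mathbb EY_i,$$
and it is zero if $W_i=0$.

The resulting policy is tame. Its total additional cost is at most $5\varepsilon^5Q=10\varepsilon Gn$. ∎

### D. Proof of Proposition 4.5

*Classes.* Let $1/\eta$ be an integer, chosen below. Divide each machine's replacement cost, stage costs and loads by $W_i$. Round these numbers, and the renewal probabilities, down to multiples of $\eta$. Together with the exact deadlines, they form the machine's *type*.

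A *class* consists of a type that occurs in the fleet and an age in $\{0,\ldots,n\}$. The number $R$ of classes satisfies the stated bound. Call machine $i$ *large* if $W_i>\eta^2W/R$, and *small* otherwise. There are at most $R/\eta^2$ large machines, and
$$\sum_{i\text{ small}}W_i^2\le\eta^2W^2/R.\tag{8}$$
Let $y\in\mathbb R_+^R$ record the total weight of the small machines in each class.

*The aggregated problem.* Its state is $(z,y)$. The component $z$ contains the ages of the large machines, the remaining promise, and whether a visit is forced. Large machines keep their exact data.

For each class the operator chooses a fraction to replace. This fraction is a multiple of $\eta$, and equals $1$ for a class beyond its deadline. The vector $y$ then moves deterministically according to the rounded renewal probabilities. Its costs and its load $s(y)$ are linear, with the rounded coefficients. In band $0$ of Model O, the small machines force a visit independently with probability $1-e^{-s(y)/c_b}$.

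A *plan* maps histories of $z$ to decisions, and its feasibility does not depend on $y$. The tree of decisions and outcomes has size bounded in terms of $n$ and $\eta$. Backward induction on this tree finds an optimal plan.

*Lipschitz property.* Fix a plan and two initial vectors of total weight at most $W$, at $\ell_1$-distance $\Delta$. Along a common history of $z$ they are multiplied by the same stochastic matrices. Their distance therefore stays at most $\Delta$, and their stage costs differ by at most $3\Delta$.

In band $0$ of Model O, the transition laws of $z$ also differ, by at most $\Delta/c_b$ per stage in total variation. There the total cost lies in $[0,n(c_b+2W)]$.

So the cost-to-go of every plan is $L$-Lipschitz in $y$, and hence so is the optimal cost-to-go. Here $L=3n$, increased by $n^2(1+2W/c_b)$ in band $0$ of Model O.

*One-stage comparison.* Fix an actual state and its vector $y$. We pair actual and aggregated decisions in two ways:

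(i) Given an actual decision, round up the replaced fraction of the weight of each class, using $1$ for empty classes.

(ii) Given an aggregated decision, replace each small machine independently, with probability equal to the fraction for its class.

Both pairings respect the deadlines. In both, the actual weight vector after the decision, and again at the next stage, has mean within $2\eta W$ of the aggregated vector in $\ell_1$. It is a sum of independent vectors, so the variances of its coordinates sum to at most the left side of (8). By Cauchy–Schwarz, its expected $\ell_1$-distance from its mean is at most $\eta W$.

It follows that the expected stage costs differ by $O(\eta W)$. Substituting the aggregated next vector for the actual one changes the expectation of an $L$-Lipschitz cost-to-go by at most $3L\eta W$.

After this substitution, only the law of the next $z$ can differ, and only in band $0$ of Model O. We have
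$$\Big|\prod_i(1-h_i)-e^{-\sum_ih_i}\Big|\le\sum_ih_i^2,$$
and $h_i\le W_i/c_b$ whenever the load matters. By (8) and the preceding estimate, the two laws differ by $O(\eta W/c_b+\eta^2W^2/c_b^2)$ in total variation. This is multiplied by at most $n(c_b+2W)$.

The total one-stage error is thus at most $C_1\eta W$. Here $C_1=O(n)$, except in band $0$ of Model O, where $C_1$ is polynomial in $n$ and $W/c_b$.

*Conclusion.* Backward induction with (i) shows that the aggregated optimum exceeds the actual optimum by at most $nC_1\eta W$. Backward induction with (ii) shows that executing the optimal plan costs at most $nC_1\eta W$ more than the aggregated optimum. Choose $\eta\le\theta/(2nC_1)$, and let $u$ be the aggregated optimum plus $\theta W/2$. In Model P the history of $z$ is determined by the failures of the large machines. ∎

### E. Proof of Theorem 3.3

Take positive integers $f_1,\ldots,f_N$ with sum $\Phi$. Give these machines the hazards $h(1)=1/2$ and $h(2)=1$. Add a machine $0$ with deterministic lifetime $3$ and $f_0=3c_b$. Let all $p_i=0$.

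By shadowing, we may assume that every visit replaces all machines. We may also assume that machine $0$ never fails, since visits just before and just after the period of its failure cost only $2c_b$. So visits are one or two periods apart.

The first period after a visit has expected cost $\Phi/2$. The second has conditional expected cost $(\Phi+Y)/2$, where $Y=\sum_{i\ge1}f_iX_i$ and the survival indicators $X_i$ are independent fair bits. Optimizing over the event $A$ on which we wait for a second period,
$$g^*=\min_A\frac{c_b+\Phi/2+\mathbb E[(\Phi+Y)\mathbf 1_A]/2}{1+\mathbb P(A)}.$$
For an integer $k\ge1$, it follows that $g^*\ge(\Phi+k)/2$ if and only if $2c_b\ge k+\mathbb E(k-Y)^+$.

Binary search on $c_b$ therefore determines $\mathbb E(k-Y)^+$, which is a multiple of $2^{-N}$. Finally,
$$\mathbb E(k+1-Y)^+-\mathbb E(k-Y)^+=\mathbb P(Y\le k).$$
This counts the solutions of a knapsack inequality, which is #P-hard (see Dyer and Frieze 1988). ∎

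### F. Proof of Theorem 4.1

Let $\bar T=C(\varepsilon)\kappa K$ bound the cycle length in Theorem 3.1. Put
$$\zeta=\frac{\varepsilon}{2\kappa NK\bar T^2},\qquad\Delta=\frac{\zeta}{3K},\qquad m=\Big\lceil\frac{\log(2NT)}{2\Delta^2}\Big\rceil.$$
An initial phase of $mK$ periods reveals the first $m$ lifetimes of every machine. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) gives
$$\mathbb P\big(\sup_x|\widehat S_i(x)-S_i(x)|>\Delta\big)\le2e^{-2m\Delta^2}.$$
So with probability at least $1-1/T$, all empirical survival functions are $\Delta$-accurate. Work on this event, and drop the index $i$.

Let $\widehat h$ be the empirical hazard, set to $1$ where no unit is at risk. Since $\widehat S(x-1)\widehat h(x)=\widehat S(x-1)-\widehat S(x)$, we have
$$S(x-1)\,|\widehat h(x)-h(x)|\le3\Delta.$$
As $h$ is non-decreasing and $S$ is non-increasing, the same bound holds for the running maximum of $\widehat h$. Coupling the hazards age by age, we see that the estimated IFR lifetime is within $3K\Delta=\zeta$ of the true one in total variation.

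Take a cyclic policy with cycle length at most $\bar T$. If it meets a history that it regards as impossible, let it end the cycle. Its cycles in the true and estimated fleets can be coupled to agree except with probability $N\bar T\zeta$. The expected lengths then differ by at most $N\bar T^2\zeta$, and the expected costs by at most $c_{\max}N\bar T^2\zeta$.

Cycle lengths are at least $1$ and cost rates are at most $c_{\max}$. So the two cost rates differ by at most
$$2c_{\max}N\bar T^2\zeta=\varepsilon c_{\min}/K\le\varepsilon g^*.$$

Apply this first to the policy of Theorem 3.1 for the true fleet. It shows that the estimated fleet has optimal cost at most $(1+2\varepsilon)g^*$. Apply it again to the policy $\widehat\pi$ computed for the estimated fleet. It gives $g(\widehat\pi)\le(1+5\varepsilon)g^*$.

By Wald's identity, $\widehat\pi$ has expected cost at most $g(\widehat\pi)(T+\bar T)$ over $T$ periods. The initial phase costs at most $c_{\max}mK$, and inaccurate estimates contribute at most $c_{\max}$ in expectation. Substituting $m$ and rescaling $\varepsilon$ completes the proof. ∎

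## Appendix 2: Algorithm Pseudocode

**Algorithm 1: Near-Optimal Replacement**

1. Record the simple policies at the start of Section 4, with their cost bounds.
2. For each target $G$:
   1. Coarsen time if $c_b>\varepsilon^{-4}G$. Record the policy that visits in every resulting period.
   2. Compute the scales, choose the offset and form the bands.
   3. Compute the weights and deadlines of band $0$, or abandon the target.
   4. Solve the aggregated cycle problems from band $0$ upward, obtaining $\widehat\Gamma_0,\ldots,\widehat\Gamma_B$.
   5. Add the routine visits and the exceptional machines.
   6. Transfer each candidate with bound at most $3G$ to the original fleet.
3. Return the recorded policy with the smallest bound.
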